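# Stability of Deep Residual Networks with non-smooth activations, uniformly in width and depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that ReLU residual networks with Brownian-scale weights are Lipschitz stable, in the input and in the trained weights, with a constant that depends neither on the depth nor on the width. The constant is $\exp(C(1+R))$, where $R$ is the distance of the weights from their initialization. The bound holds on one event of high probability, for all inputs and all trained weights. It extends to every activation whose derivative has finite $q$-variation for some $q<2$. The exponent $2$ is sharp: for a certain activation of class $C^{3/2}$, depth-uniform stability fails at every width. The proof lifts the product of the weights and the activation pattern to a discrete rough path in operator norm.

## 1. Introduction

A Residual Neural Network (ResNet) [13] builds its output by adding one correction per layer to a vector of features. With width $m$ and depth $N$, the update is
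$$x_{k+1}=x_k+(\mathbf w_{k+1}-\mathbf w_k)\,\sigma(x_k),\qquad x_0=\xi\in\mathbb R^m,$$
where $\mathbf w$ is a sequence of $m\times m$ matrices and $\sigma$ acts on each coordinate. The usual independent initialization makes $\mathbf w$ a random walk, and experiments indicate that trained weights can remain as rough as Brownian paths [1, 5].

Bayer, Friz and Tapia [1] showed that this roughness is compatible with stability. They bound the sensitivity of the output by the exponential of a power of a discrete rough path norm of $\mathbf w$, with constants that stay bounded as $N\to\infty$.

Two obstacles separate their theorem from the networks used in practice. First, the norm of the weights grows with $m$, so the bound is exponential in a power of the width. Second, the vector fields must have three bounded derivatives, which excludes the ReLU $\sigma(x)=\max(x,0)$. The second obstacle is intrinsic to the method: by Davie's counterexamples [7], equations driven by a $p$-rough path can be ill-posed for vector fields with fewer than $p$ derivatives, and here $p>2$.

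In this work we remove both obstacles. We write the weights as an initialization plus a displacement,
$$x_{k+1}=x_k+\Big(G_k+\frac{\theta_k}{N}\Big)\sigma(x_k),\qquad k=0,\dots,N-1. \tag{1}$$
The matrices $G_k$ have independent $\mathcal N(0,\frac1{mN})$ entries. The matrices $\theta_k$ are arbitrary, and may depend on all of $G_0,\dots,G_{N-1}$, as trained weights do. This is the scaling under which features change by an amount of order one during training [17].

Latin subscripts index layers and Greek superscripts index neurons. We write $\|\cdot\|$ for the operator norm, and set
$$\langle x,y\rangle=\frac1m\sum_\mu x^\mu y^\mu,\qquad |x|^2=\langle x,x\rangle,\qquad \|\theta\|_2^2=\frac1N\sum_k\|\theta_k\|^2 .$$
The $q$-variation of $\phi\colon\mathbb R\to\mathbb R$ is the supremum of $(\sum_j|\phi(b_{j+1})-\phi(b_j)|^q)^{1/q}$ over finite increasing sequences $(b_j)$. Let $\Sigma(q,V)$ be the class of maps $\sigma(x)=(\sigma^\mu(x^\mu))_\mu$ such that each $\sigma^\mu$ is a primitive of a function whose supremum norm and $q$-variation are at most $V$. The activations ReLU, leaky ReLU, ELU, GELU and tanh are all covered by $q=1$.

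**Theorem 1.1.**

* **(i)** *Let $1\le q<2$ and $V\ge1$. There is $C=C(q,V)$ such that, for all $m,N\ge1$ and $\lambda\ge0$, the following holds with probability at least $1-e^{-m\lambda^2/2}$. For all $\sigma\in\Sigma(q,V)$, all $R\ge0$, all $\theta,\tilde\theta$ with $\|\theta\|_2,\|\tilde\theta\|_2\le R$ and all inputs $\xi,\tilde\xi\in\mathbb R^m$, the corresponding solutions of (1) satisfy*
$$\max_{k\le N}|x_k-\tilde x_k|\le e^{C(1+R+\lambda)}\Big(|\xi-\tilde\xi|+|\sigma(\xi)|\,\|\theta-\tilde\theta\|_2\Big). \tag{2}$$

* **(ii)** *There is an activation whose derivative is compactly supported and $\frac12$-Hölder, hence of finite $2$-variation, with the following property. For every $m$ there is $c_m>0$ such that, for all large $N$, with probability at least $0.9$, some $\theta$ with $\max_k\|\theta_k\|\le1$ gives the map $\xi\mapsto x_N$ a Lipschitz constant of at least $\exp(c_m\sqrt{\log N})$.*

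By part (i), a trained network obeys the same kind of bound as the neural ODE driven by its displacement alone. Exponential growth in $R$ cannot be avoided: for $\sigma(x)=x$ and $\theta_k=R\,\mathrm{Id}$, the Jacobian has mean $(1+R/N)^N\mathrm{Id}$. The Gaussian tail in $\lambda$ gives moments of all orders, uniformly in $m$ and $N$. This is an average-case estimate of the kind suggested in [1].

In [1], a bound on the trained weights is an input to the estimate. For gradient flow, the bound that we need is automatic.

**Corollary 1.2.** *Let $\mathcal L(\theta)\ge0$ be any loss. Let $\theta(\cdot)$ be an absolutely continuous curve with $\theta(0)=0$ that satisfies the energy inequality of the flow $\dot\theta_k=-N\nabla_{\theta_k}\mathcal L$, namely*
$$\int_0^T\frac1N\sum_k\|\dot\theta_k\|_{\rm F}^2\le\mathcal L(0)-\mathcal L(\theta(T)).$$
*On the event of Theorem 1.1(i), the network at every training time $T$ is globally Lipschitz with constant $\exp\big(C(1+\lambda+\sqrt{T\mathcal L(0)})\big)$.*

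Indeed, Cauchy–Schwarz gives $\|\theta(T)\|_2^2\le T\mathcal L(0)$.

**Remark 1.3.** The event in (i) does not depend on $\sigma$, so the activations may be trained as well. Trainable biases with $\mathcal N(0,1/N)$ initialization are included by adjoining $m$ neurons with constant activation. Some noise in the biases is needed. If they start at zero, then for the ReLU with $m=1$ and an input near $0$, arbitrarily small trained biases can give each $x_k$ the sign of $G_k$. The Jacobian is then $\prod_k(1+\max(G_k,0))$, which is exponential in $\sqrt N$.

**Remark 1.4.** In contrast with [1], the initialization must be Gaussian, and the two networks compared in (2) share it. We also treat only blocks with one weight matrix.

Several earlier results are close to ours. For ResNets at this scale, the analyses in [12, 14, 18] concern fixed inputs, at or very near initialization. Width-uniform estimates during training are obtained in [19] for linear networks. Depth-independent Lipschitz bounds are given in [16] for branches of size $1/N$. Gassiat and Suciu [11] describe trained weights as translates of a rough path, at fixed width and for smooth vector fields. For wide random ReLU networks without skip connections, Dirksen, Finke, Geuchen, Stöger and Voigtlaender [8] show that the global Lipschitz constant does grow with the depth, as the square root of its logarithm.

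The difficulty in (i) is that the Jacobian involves the *activation pattern* $D_k=\operatorname{diag}\sigma'(x_k)$, which anticipates the noise and is a discontinuous function of the features. We show that a non-anticipating observer who is handed a short description in advance can predict the pattern of every neuron accurately. The description is short because each neuron is rarely close to a jump of $\sigma'$, whatever the displacement $\theta$. Chaining over these predictions controls $\sum G_kD_k$ and its iterated sum. Rough path theory is then needed only for a linear equation, where it is free of the dimension.

The proof borrows several ideas. Covers by adapted sequences are those of Rakhlin, Sridharan and Tewari [15]. Dyadic chaining over anticipating perturbations of a Brownian path goes back to Davie [6], and adaptive dyadic partitions to Birman and Solomyak [2]. The use of Borell's inequality follows Cass, Litterer and Lyons [4]. The condition $q<2$ also appears in Dudley's theorem on Donsker classes [9] and in Young integration against Brownian local time [10].

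Section 2 recalls the finite-variation estimate, and Section 3 collects the tools. In Section 4 we construct the lift of the activation pattern. Section 5 proves the two parts of Theorem 1.1.

## 2. Stability in finite-variation norm

For $\sigma$ of class $C^1$, the Jacobian of (1) is the ordered product of the matrices $1+G_kD_k+\theta_kD_k/N$. Estimating each factor separately gives the bound $\exp(V\sum_k\|G_k\|+V\|\theta\|_2)$. The sum in the exponent is of order $\sqrt N$, so this argument is useful only for the displacement. We use it in the following form.

**Lemma 2.1.** *Suppose that every ordered product of consecutive matrices $1+A_k$ has norm at most $2$. Then the ordered product of the matrices $1+A_k+A_k'$ has norm at most $2\exp(2\sum_k\|A'_k\|)$.*

*Proof.* Expand the product in the $A_k'$. A term with $j$ such factors contains $j+1$ unperturbed products. Hence the norm is at most $2\prod_k(1+2\|A_k'\|)$. ∎

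## 3. Elements of discrete rough analysis

In Sections 3 and 4, $n$ is a power of two, and $G_0,\dots,G_{n-1}$ have independent $\mathcal N(0,\frac1{mn})$ entries. The constants $c,C$ may change from line to line. They never depend on $m$ or $n$.

### 3.1 Blocks and energies

A *block* is a dyadic subinterval $I=\{s,\dots,t-1\}$ of $\{0,\dots,n-1\}$. Its length is $|I|=(t-s)/n$, and it has *generation* $j$ if $|I|=2^{-j}$. All partitions are partitions into blocks.

We use two counting facts. There are at most $4^T$ partitions with $T$ blocks. For $A\ge1$, there are at most $(CA)^T$ vectors in $\mathbb Z^T$ with $\ell^1$-norm at most $AT$.

For a real sequence $f=(f_0,\dots,f_n)$, let $f[I]$ be the convex hull of $f_s,\dots,f_t$, and let $\operatorname{osc}_If$ be its length. The *energy* of $f$ along a partition $\mathcal P$ is the seminorm
$$\mathcal E_{\mathcal P}(f)=\Big(\sum_{I\in\mathcal P}\frac{(\operatorname{osc}_If)^2}{|I|}\Big)^{1/2}.$$
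By Cauchy–Schwarz,
$$\sum_{I\in\mathcal P}\operatorname{osc}_If\le\mathcal E_{\mathcal P}(f)\le\Big(n\sum_k|f_{k+1}-f_k|^2\Big)^{1/2}. \tag{3}$$

Given an integer $h\ge1$ and a constant $C_0$, define
$$\mathsf N_I(f)=\sup_{b\in\mathbb R}\#\big\{\text{blocks }J\subsetneq I:\ |J|\ge2^{-h}|I|,\ \operatorname{dist}(b,f[J])\le2|J|^{1/2}\big\},$$
$$\alpha(f)=\max_{\mathcal P}\Big(\mathcal E_{\mathcal P}(f)-C_0\sqrt{\#\mathcal P}\Big)_+,\qquad 
\beta(f)=\max_{\mathcal P}\Big(\sum_{I\in\mathcal P}\frac{\mathsf N_I(f)}{h2^{h/2}}-C_0\,\#\mathcal P\Big)_+ .$$
Note that $\alpha$ is convex.

**Lemma 3.1.** *There are absolute constants $C_0,c>0$ such that every random walk $W$ with independent $\mathcal N(0,v^2/n)$ steps, $\frac12\le v\le2$, satisfies $\mathbb Ee^{c\alpha(W)^2}\le2$ and $\mathbb Ee^{c\beta(W)}\le2$.*

*Proof.* Let $X_I$ be either $(\operatorname{osc}_IW)^2/|I|$ or $\mathsf N_I(W)/(h2^{h/2})$. We claim that $\mathbb Ee^{cX_I}\le2$. Embed $W$ in a Brownian motion. The first case then follows from the reflection principle.

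For the second case, fix $1\le d\le h$ and rescale so that the $2^d$ descendants of $I$ at relative depth $d$ have length one. For $b\in\mathbb Z$, let $K_b$ count those descendants during which the motion visits $[b-3,b+3]$. Given the past up to the end of one descendant, the $l$-th later one is counted with probability at most $Cl^{-1/2}$. So the conditional expectation of the remaining count is at most $C2^{d/2}$. Markov's inequality, applied at successive stopping times, gives
$$\mathbb P(K_b>u2^{d/2})\le Ce^{-cu}\,\mathbb P(K_b\ge1).$$
The expected range of the motion gives $\sum_b\mathbb P(K_b\ge1)\le C2^{d/2}$. Hence $\max_bK_b$ has subexponential norm at most $Cd2^{d/2}$. Summing over $d\le h$ proves the claim.

The variables $X_I$ of disjoint blocks are independent. Therefore
$$\mathbb E\sum_{\mathcal P}\exp\Big(c\sum_{I\in\mathcal P}(X_I-C_0)\Big)\le\sum_{T\ge1}(8e^{-cC_0})^T\le1$$
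for large $C_0\ge1$. This gives both assertions, since $(\sqrt a-\sqrt b)_+^2\le(a-b)_+$. ∎

### 3.2 Level sets

Brownian level sets have dimension $\frac12$. The next lemma, which is deterministic, shows that this bound almost survives a large class of perturbations. Call a block $I$ *active* for $(f,b)$ if $\operatorname{dist}(b,f[I])\le|I|^{1/2}$.

**Lemma 3.2.** *For every $\delta\in(0,\frac14]$ there are $h$, $\eta_0\in(0,1]$ and $C$ with the following property. Let $f=W+r$ and $\gamma\ge1$. Suppose that $\beta(W)\le\gamma^2$, and that $\mathcal E_{\mathcal P}(r)\le\eta_0\sqrt{\#\mathcal P}+\gamma$ for all $\mathcal P$. Then for every $b\in\mathbb R$, at most $C\gamma^2(2^j/\gamma^2)^{1/2+\delta}$ blocks of generation $j$ are active for $(f,b)$. Moreover,*
$$\#\{k<n:|f_k-b|\le w\}\le Cn(\gamma w)^{1-2\delta}\qquad\text{for all }w\ge n^{-1/2}. \tag{4}$$

*Proof.* Let $T_j$ be one plus the number of active blocks of generation at most $j$. The parent of an active block is active. So splitting all active blocks of generation less than $j$ produces a partition $\mathcal P$ with $\#\mathcal P\le T_j$, which contains the active blocks of generation $j$.

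Let $I$ be one of these blocks. If $\operatorname{osc}_Ir\le(2^{-h}|I|)^{1/2}$, then $I$ has at most $\mathsf N_I(W)$ active descendants in the next $h$ generations. At most $2^h\mathcal E_{\mathcal P}(r)^2$ of the blocks violate this condition, and each has fewer than $2^{h+1}$ descendants in those generations. Thus
$$T_{j+h}\le T_j+h2^{h/2}(C_0T_j+\gamma^2)+2^{2h+2}(\eta_0^2T_j+\gamma^2).$$
Choosing first $h$ large and then $\eta_0$ small, we get $T_{j+h}\le2^{(1/2+\delta)h}T_j+C\gamma^2$. Iterate this from the first $j$ with $2^j\ge\gamma^2$, where $T_j\le4\gamma^2$. For smaller $j$ the assertion is trivial.

For (4) we may assume $w\le1$. Choose $j$ with $w^2\le2^{-j}<2w^2$. Every index counted in (4) lies in an active block of generation $j$, and each such block has $n2^{-j}$ elements. ∎

### 3.3 Adapted sequences and their cost

A sequence $(z_k)$ is *adapted* if $z_k$ is a function of $G_0,\dots,G_{k-1}$. For a sequence $Z$ in $\mathbb R^m$ we set
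$$|Z|_*^2=\frac1m\sum_\mu\max_k|Z_k^\mu|^2 .$$

**Lemma 3.3.** *Let $z,z'$ be adapted sequences in $\mathbb R^m$, let $Z_k=\sum_{j<k}G_jz_j$, and let $\eta>0$ and $B\ge1$. With an absolute constant $C$, each of the following holds outside an event of probability $e^{-mB^2}$.*

* *(a) If $\frac1n\sum_k|z_k|^2\le\eta^2$, then $|Z|_*\le C\eta B$.*
* *(b) If $\max_k|z_k|\le\eta$, then $\sum_\mu\alpha(Z^\mu/\eta)^2\le CmB^2$.*
* *(c) If $\frac1n\sum_k|z_k|^2|z'_k|^2\le\eta^2$, then $|\sum_k\langle z_k',G_kz_k\rangle|\le C\eta B$.*
* *(d) Let the event $A_k^\mu$ be determined by $G_0,\dots,G_{k-1}$ and the $\mu$-th row of $G_k$, and let $p^\mu_k$ be its probability given $G_0,\dots,G_{k-1}$. Then $\sum_\mu\big(\sum_k(\mathbf 1_{A_k^\mu}-2p_k^\mu)\big)_+\le CmB^2$.*

*Proof.* In (a)–(c), stopping $z$ lets us assume that the hypothesis holds surely. Given the past, $G_kz_k$ has independent $\mathcal N(0,|z_k|^2/n)$ coordinates.

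(a) After filling in Brownian bridges, $Z$ is an $m$-dimensional Brownian motion sampled at times not exceeding $\eta^2$. Hence $\mathbb E\exp(cm|Z|_*^2/\eta^2)\le2^m$.

(b) Add independent Gaussian noise to each step so as to raise its conditional variance to $\eta^2/n$. The result $\tilde Z$ consists of $m$ independent Gaussian walks, and $\mathbb E[\tilde Z\mid G]=Z$. Jensen's inequality and Lemma 3.1 give $\mathbb E\exp(c\sum_\mu\alpha(Z^\mu/\eta)^2)\le2^m$.

(c) The sum is a martingale with conditionally Gaussian steps and total conditional variance at most $\eta^2/m$.

(d) We have $(1+(e-1)p)e^{-2p}\le1$, and the rows of $G_k$ are independent. So for each fixed set of neurons, the exponential of the corresponding sum of the $\mathbf 1_{A_k^\mu}-2p_k^\mu$ has mean at most one. There are $2^m$ such sets.

In all cases, the exponential Markov inequality finishes the proof. ∎

**Definition 3.4.** Suppose that a sequence is attached to each trajectory under consideration, in a way that may depend on all the $G_k$. We say that it has *cost* $B^2\ge1$ if there is a deterministic list of at most $e^{mB^2}$ adapted sequences such that, outside the exceptional events already discarded, the sequence attached to every trajectory is the realization of a member of the list.

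Costs add when sequences are combined by a fixed non-anticipating rule. Letting the sequence depend on a point of a $\frac14$-net of the unit sphere adds $\log9$. By a union bound, **Lemma 3.3 applies to sequences of cost $B^2$, for all trajectories at once, outside an event of probability $e^{-3B^2}$**. To see this, use the lemma with $2B$ for each member of the list. The number $\eta$ may depend on the member.

### 3.4 The Sewing Lemma

We need a linear version of the discrete sewing argument of [1, 7].

**Lemma 3.5.** *There is an absolute constant $a_0>0$ with the following property. Let $A_k,\dots,A_{l-1}$ be matrices. For a block $I\subset\{k,\dots,l-1\}$ put*
$$M_I=\sum_{j\in I}A_j,\qquad \mathbb M_I=\sum_{i,j\in I,\ i<j}A_jA_i,\qquad a_I=a_0|I|^{2/5}.$$
*If $\|M_I\|\le a_I$ and $\|\mathbb M_I\|\le a_I^2$ for all such blocks, then $\|(1+A_{l-1})\cdots(1+A_k)\|\le2$.*

*Proof.* Let $P_I$ be the ordered product over $I$, and let $X_I=P_I-1-M_I-\mathbb M_I$. We show by induction that $\|X_I\|\le100a_I^3$. For singletons $X_I=0$. If $I'$ and $I''$ are the left and right children of $I$, then $P_I=P_{I''}P_{I'}$, and Chen's identity reads $\mathbb M_I=\mathbb M_{I'}+\mathbb M_{I''}+M_{I''}M_{I'}$. Expanding the product,
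$$\|X_I\|\le\|X_{I'}\|+\|X_{I''}\|+2a_{I'}^3+Ca_{I'}^4\le(202+Ca_0)2^{-6/5}a_I^3\le100a_I^3 .$$
Hence $\|P_I\|\le1+2a_I$. Finally, $\{k,\dots,l-1\}$ is a disjoint union of blocks with at most two in each generation. So the full product has norm at most $e^{Ca_0}\le2$. ∎

## 4. Lifting the activation pattern

This section contains the main estimate. It concerns a short run of layers, rescaled to unit length.

**Theorem 4.1.** *Let $1\le q<2$. There are $c_0,C>0$, depending only on $q$, such that for every $\Gamma\ge1/c_0$ the following holds outside an event of probability $e^{-\Gamma^2}$. Consider any choice of*

* *a map $S(y)=(S^\mu(y^\mu))_\mu$ with $|S(0)|=1$ and each $S^\mu$ Lipschitz with constant $c_0/\Gamma$;*
* *matrices $\theta_k$ with $\frac1n\sum_k\|\theta_k\|^2\le\Gamma^2$;*
* *continuous functions $\phi^\mu$ whose supremum norm and $q$-variation are at most $1$.*

*Let $y_0=0$, $y_{k+1}=y_k+(G_k+\theta_k/n)S(y_k)$ and $D_k=\operatorname{diag}(\phi^\mu(y_k^\mu))$. Then*
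$$\max_{k\le n}|S(y_k)|\le2,\qquad\Big\|\sum_kG_kD_k\Big\|\le C\Gamma,\qquad\Big\|\sum_{j<k}G_kD_kG_jD_j\Big\|\le C\Gamma^2 .$$

We call each choice of $(S,\theta,\phi)$ a trajectory. Put
$$\kappa=\frac{2-q}{16},\qquad\delta=\frac\kappa8,$$
take $h$ and $\eta_0$ from Lemma 3.2, and then take $c_0$ sufficiently small.

We discard exceptional events as we go, each of probability at most $e^{-3B^2}$ for the relevant $B$. There will be a bounded number for each block $I$, with $B^2\ge\Gamma^2|I|^{-1/6}$. There will be $O(l+1)$ more for each integer $l\ge0$, with $B^2\ge\Gamma^22^{l/2}$. Their total probability is at most $Ce^{-2\Gamma^2}\le e^{-\Gamma^2}$.

### 4.1 Predicting the features

In this subsection the constants $C$ are absolute.

**Lemma 4.2.** *We have $|S(y_k)-S(0)|\le Cc_0$ for all $k\le n$. For each $l\ge0$ there is a sequence $z^l$ of cost $C\Gamma^22^{16l/9}$ with*
$$\max_{k<n}|S(y_k)-z_k^l|\le Cc_02^{-l}.$$
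*The list for $z^0$ consists of deterministic constant sequences.*

*Proof.* **Step 1. Local predictions.** Write $G_{s,k}=\sum_{s\le j<k}G_j$. Apply Lemma 3.3(a) with $B=C\Gamma|I|^{-1/12}$ to the points of a net of the sphere. For every block $I=\{s,\dots,t-1\}$ and every $v\in\mathbb R^m$ we get
$$|(G_{s,k}v)_{s\le k\le t}|_*\le C\Gamma|I|^{5/12}|v|. \tag{5}$$
In particular $\|G_k\|\le C\Gamma n^{-5/12}$.

Call $I$ *tame* if $|S(y_k)|\le2$ for all $k\in I$. For tame $I$, let $v^I$ be $S(y_s)$ with its coordinates rounded to $c_0|I|^{3/4}\mathbb Z$. Let $L^\mu=\max_{k\in I}|(G_{s,k}v^I)^\mu|$.

On $[-L^\mu,L^\mu]$, the function $S^\mu(y_s^\mu+\cdot)-S^\mu(y_s^\mu)$ is within $c_0|I|^{3/4}$ of a piecewise linear function $F^\mu$ with $F^\mu(0)=0$, slopes $\pm c_0/\Gamma$ and mesh $\Gamma|I|^{3/4}$. To construct it, choose each slope so as to minimize the error at the next node. Extend $F^\mu$ by constants. By (5), the functions $F^1,\dots,F^m$ have at most $Cm|I|^{-1/3}$ linear pieces in total. Since $\Gamma\ge1/c_0$, the sequence
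$$z^I_k=v^I+F(G_{s,k}v^I),\qquad k\in I,$$
therefore has cost $C\Gamma^2|I|^{-1/3}$.

**Step 2. Their accuracy.** Set
$$E_I=\max_{s\le k\le t}|y_k-y_s-G_{s,k}v^I|,\qquad\omega_I=|I|^{3/4}+\frac1{n\Gamma}\sum_{k\in I}\|\theta_k\|\le2|I|^{1/2}.$$
We claim that $E_I\le3\Gamma\omega_I$ for all tame $I$. By construction, $|S(y_k)-z_k^I|\le2c_0|I|^{3/4}+c_0E_I/\Gamma$. So the claim for $I$, together with (5), implies
$$\max_{k\in I}|S(y_k)-z^I_k|\le5c_0\omega_I,\qquad\max_{s\le k\le t}|y_k-y_s|\le C\Gamma|I|^{5/12}. \tag{6}$$

We argue by induction on $|I|$. The terms containing $\theta$ contribute at most $2\Gamma\omega_I$ to $E_I$. It remains to bound the partial sums of $G_k(S(y_k)-v^I)$. For a singleton they are at most $Cc_0\Gamma n^{-7/6}\le\Gamma\omega_I$.

For a longer block and $k\in I$, let $I\supset J_1\supset\dots\supset J_d=\{k\}$ be the chain of blocks containing $k$. Then
$$S(y_k)-v^I=(z_k^{J_1}-v^I)+\sum_{e=2}^d(z_k^{J_e}-z_k^{J_{e-1}})+(S(y_k)-v^{\{k\}}).$$
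By (6) for the proper sub-blocks of $I$, the three kinds of terms are bounded by $Cc_0|I|^{5/12}$, $10c_0\omega_{J_{e-1}}$ and $c_0n^{-3/4}$.

The first two kinds form sequences supported on a block $J$, of cost $C\Gamma^2|J|^{-1/3}$. We include in the description the value of $\omega$ for the parent $J^+$, rounded up to a power of two; there are $O(\log(2/|J|))$ choices. By Lemma 3.3(a), such a sequence bounded by $\eta$ contributes at most $C\eta\Gamma|J|^{1/3}$. For the third kind we use the bound on $\|G_k\|$. Altogether,
$$E_I\le2\Gamma\omega_I+Cc_0\Gamma\Big(|I|^{3/4}+\sum_{J\subsetneq I}|J|^{1/3}\omega_{J^+}+|I|n^{-1/6}\Big).$$
The blocks at relative depth $e$ contribute at most $C2^{-e/3}2^{e/4}\omega_I$ to the inner sum. Hence $E_I\le(2+Cc_0)\Gamma\omega_I$, which proves the claim.

Suppose that $|S(y_j)|\le2$ for all $j<k$. Then $\{0,\dots,k-1\}$ is a union of tame blocks of distinct lengths. So (6) gives $|y_k|\le C\Gamma$, and $|S(y_k)-S(0)|\le Cc_0<1$. By induction on $k$, all blocks are tame and the first assertion holds.

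**Step 3. Concatenation.** Let $z^0$ be the constant sequence $v^I$ for the full block $I$.

For $l\ge1$ with $2^{-l}\ge n^{-3/4}$, split blocks until they are singletons or satisfy $\omega_I\le2^{1-l}$. Let $z^l$ be the concatenation of the resulting $z^I$. It has the required accuracy by (6) and the definition of $v^{\{k\}}$. A split block of generation $j>4l/3$ satisfies $\frac1n\sum_{k\in I}\|\theta_k\|^2\ge\Gamma^22^{j-2l}$, so there are at most $2^{2l-j}$ such blocks. The cost, including that of the partition, is at most
$$C\Gamma^2\Big(\sum_{j\le4l/3}2^{4j/3}+\sum_{j>4l/3}2^{2l-2j/3}\Big)\le C\Gamma^22^{16l/9}.$$

If $2^{-l}<n^{-3/4}$, simply round every coordinate of every $S(y_k)$ to $c_02^{-l}\mathbb Z$. This costs $Cn\log(2^l/c_0)\le C\Gamma^22^{16l/9}$. ∎

We may assume that all members of these lists satisfy $\frac12\le|z_k|\le2$ surely. Indeed, replacing any other value by $(1,\dots,1)$ does not affect the predictions $z^l$. Put $Z^l_k=\sum_{j<k}G_jz_j^l$.

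Individual neurons can behave very atypically. The next lemma measures this by a number $\gamma_\mu$, which is bounded in mean square.

**Lemma 4.3.** *For each trajectory there are integers $\gamma_\mu\ge1$ with $\sum_\mu\gamma_\mu^2\le Cm\Gamma^2$ such that, for all $\mu$, $l$ and $\mathcal P$,*
$$\mathcal E_{\mathcal P}(y^\mu-Z^{l,\mu})\le\eta_02^{-l}\sqrt{\#\mathcal P}+\gamma_\mu. \tag{7}$$
*Moreover $\max_k|y^\mu_k|\le3\gamma_\mu$, and the conclusions of Lemma 3.2 hold for $f=y^\mu$ and $\gamma=\gamma_\mu$.*

*Proof.* Let $u_k=\theta_kS(y_k)$. Since $z^l\to S(y)$,
$$y_k-Z_k^l=\frac1n\sum_{j<k}u_j+\sum_{i\ge l}(Z_k^{i+1}-Z_k^i).$$
By (3), the $\mu$-th coordinate of the first term has energy at most $a_\mu=(\frac1n\sum_k|u^\mu_k|^2)^{1/2}$, and $\sum_\mu a_\mu^2\le4m\Gamma^2$. By Lemmas 3.3(b) and 4.2,
$$\mathcal E_{\mathcal P}(Z^{i+1,\mu}-Z^{i,\mu})\le Cc_02^{-i}\big(C_0\sqrt{\#\mathcal P}+\alpha_{i,\mu}\big),\qquad\sum_\mu\alpha_{i,\mu}^2\le Cm\Gamma^22^{16i/9}.$$
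For each member of the list for $z^0$, the coordinates of $Z^0$ are independent Gaussian walks. So Lemma 3.1 and a union bound give $\sum_\mu\beta(Z^{0,\mu})\le Cm\Gamma^2$.

Let $\gamma_\mu$ be the least integer exceeding
$$a_\mu+\sum_i2^{-i}\alpha_{i,\mu}+\beta(Z^{0,\mu})^{1/2}+\max_k|Z_k^{0,\mu}|.$$
Minkowski's inequality and (5) give the bound on $\sum_\mu\gamma_\mu^2$, because $8/9<1$. Inequality (7) holds once $c_0$ is small in terms of $\eta_0$. The last two assertions follow from (7) with $l=0$. ∎

### 4.2 Predicting the pattern

We first predict the position of each neuron relative to finitely many thresholds. For the ReLU there is just one threshold.

**Lemma 4.4.** *Fix an integer $K\ge1$ and $\rho\in(0,1]$ with $K\rho\le4$, and let $Q=K^{4\kappa}\rho^{-1+\kappa/2}$. Attach to each trajectory any sets $\mathcal B_\mu\subset\mathbb R$ of at most $K$ points, and put*
$$\iota^\mu_k=\#\{b\in\mathcal B_\mu:b\le y^\mu_k\}.$$
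*There is a sequence $\hat\iota$ of cost $C\Gamma^2Q\log^3(2/\rho)$ such that, for every neuron $\mu$,*
$$\#\{k<n:\hat\iota_k^\mu\ne\iota_k^\mu\}\le CK\rho^{1-2\delta}n .$$

*Proof.* Note that $\rho^{-16/17}\le Q$ and $K\le CQ$. Let $l$ be minimal with $2^{-l}\le\rho^{9/17}$. Then $z^l$ has cost $C\Gamma^2Q$.

Fix a neuron and drop its index. Put $r=y-Z^l$ and $w=\rho/\gamma$. We may move the thresholds into $[-4\gamma,4\gamma]$, counting them with multiplicity, without changing $\iota$. Call a block active if it is active for $(y,b)$ for some threshold $b$.

**Step 1. A partition for each neuron.** Starting from the full block, split $I$ whenever it is active, is not a singleton, and satisfies $\operatorname{osc}_Ir>w$. Let $n_j$ blocks of generation $j$ be split, so that the final partition has $T=1+\sum_jn_j$ blocks. Write $\zeta=2^j/\gamma^2$.

By Lemma 3.2 and the trivial bound $n_j\le2^j$,
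$$n_j\le C\gamma^2\min(\zeta,K\zeta^{1/2+\delta})\le C\gamma^2K^{4\kappa}\zeta^{1-\kappa}. \tag{8}$$
The split blocks of generation $j$ belong to a partition with at most $\min(2^j,T)$ blocks. Each contributes at least $w^22^j=\rho^2\zeta$ to the squared energy of $r$. So (7) gives
$$n_j\rho^2\zeta\le2\rho^{18/17}\min(2^j,T)+2\gamma^2. \tag{9}$$
We sum over three ranges of generations.

* For $\zeta\le\rho^{-1-\kappa/2}$, inequality (8) gives a total of at most $C\gamma^2Q$.
* For $\rho^{-1-\kappa/2}<\zeta\le8\rho^{-2}$, inequality (9) gives $n_j\le4\gamma^2Q$. There are $O(\log(2/\rho))$ such generations.
* For $\zeta>8\rho^{-2}$, inequality (9) gives a total of at most $(T+\gamma^2)/2$.

Hence $T\le\bar T:=C\gamma^2Q\log(2/\rho)$.

**Step 2. The description.** Besides $z^l$ and the vector $(\gamma_\mu)$, we record for each neuron:

* its partition, and which blocks of it are active;
* the value of $\iota$ on each inactive block, where $\iota$ is constant;
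* the value of $r$ at the first index of each block, rounded to $w\mathbb Z$;
* the thresholds, rounded to $w\mathbb Z$.

By (3) and (7), the successive differences of the rounded values of $r/w$ have absolute sum at most $T+(\sqrt T+\gamma)/w\le C\bar T/\rho$. The thresholds have at most $(C\gamma^2/\rho)^K$ possible roundings. So the data of one neuron take at most $\exp(C\bar T\log(2/\rho))$ values. Since $\sum_\mu\gamma_\mu^2\le Cm\Gamma^2$, the whole description has cost
$$B^2=C\Gamma^2Q\log^2(2/\rho).$$

On an active block of the partition, let $\hat y_k$ be $Z_k^l$ plus the recorded value of $r$. Then $|\hat y_k-y_k|\le2w$. Predict $\iota_k$ there by comparing $\hat y_k$ with the rounded thresholds. On inactive blocks, use the recorded value. For a fixed description this prediction is adapted. It can be wrong only on the set $U$ of those indices in active blocks at which $\hat y_k$ is within $3w$ of a rounded threshold.

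**Step 3. The number of errors.** If $w\ge n^{-1/2}$, then (4) gives $\#U\le CK\rho^{1-2\delta}n$.

Suppose now that $w<n^{-1/2}$. Let $A_k$ be the event that $k$ and $k+1$ lie in the same active block of the partition and that $k+1\in U$. For a fixed description, $\hat y_{k+1}-\hat y_k$ is conditionally Gaussian with variance comparable to $1/n$. Since $|\hat y_k-y_k|\le 2n^{-1/2}$, the conditional probabilities of the $A_k$ satisfy, along our trajectory,
$$p_k\le Cw\sqrt n\sum_{b\in\mathcal B}e^{-cn(y_k-b)^2}.$$
Cover the line by intervals of radius $n^{-1/2}$ and apply (4) to each. As $\gamma/\sqrt n>\rho$, we get
$$\sum_kp_k\le CKw\sqrt n\cdot n(\gamma/\sqrt n)^{1-2\delta}\le CK\rho^{1-2\delta}n .$$

Now apply Lemma 3.3(d), and count the first index of each block separately. In both cases we obtain integers $0\le e_\mu\le n$ with
$$\#U_\mu\le CK\rho^{1-2\delta}n+e_\mu,\qquad\sum_\mu e_\mu\le CmB^2 .$$

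**Step 4. Corrections.** If $e_\mu\le\rho n$, the excess is harmless. Otherwise, append to the description $\min(e_\mu,\#U_\mu)$ elements of $U_\mu$, together with the correct values of $\iota^\mu$ there. Given $e_\mu$, there are at most
$$(CKn/e_\mu)^{e_\mu}\le\exp(Ce_\mu\log(2/\rho))$$
ways to do so. The corrected prediction has cost $CB^2\log(2/\rho)$ and the required accuracy. ∎

**Lemma 4.5.** *For each $l\ge0$ there is a sequence $D^l$ of diagonal matrices with entries in $[-1,1]$, of cost $B_l^2$, such that*
$$\max_\mu\frac1n\sum_k|D^{l,\mu}_k-D_k^\mu|^2\le\varepsilon_l^2,$$
*where $\varepsilon_l=C(l+1)2^{-(1-\kappa/4)l}$ and $B_l=C\Gamma(l+1)^22^{(1-\kappa/2)l}$. In particular, $\sum_l\varepsilon_lB_l\le C\Gamma$.*

*Proof.* Starting from $-\infty$, mark a point each time $\phi^\mu$ has moved by $2^{-j}$. At most $2^{qj}$ points are marked. They define a right-continuous step function $\psi_j^\mu$ with values in $2^{-j}\mathbb Z$ and $|\phi^\mu-\psi^\mu_j|\le2^{1-j}$. Set $\psi^\mu_{-1}=0$. Then $\psi_j^\mu-\psi^\mu_{j-1}$ has at most $K=\lceil2^{1+qj}\rceil$ jumps, and takes its values in $2^{-j}\{-6,\dots,6\}$.

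For each $j\le l$, apply Lemma 4.4 to these jumps with $\rho=2^{-2l+(2-q)j}$, and record the values of the step function at a further cost $CK$. We have $K\rho\le3\cdot4^{j-l}$. Moreover
$$2^{l/2}\le Q\le C2^{(2-\kappa)l},$$
where the upper bound holds because $4\kappa q\le(2-q)(1-\kappa/2)$. This is where $q<2$ is used.

For every neuron, the root mean square error in predicting the $j$-th term is at most
$$C2^{-j}(K\rho^{1-2\delta})^{1/2}\le C2^{-(1-2\delta)l}.$$
Add the predictions for $j=0,\dots,l$, and truncate the result to $[-1,1]$. ∎

### 4.3 The iterated sums

*Proof of Theorem 4.1.* The first bound is contained in Lemma 4.2. For diagonal sequences $D,D'$ write
$$M_k(D)=\sum_{j<k}G_jD_j,\qquad\mathbb M(D,D')=\sum_kG_kD_kM_k(D').$$
Let $\Delta^l=D^l-D^{l-1}$, with $D^{-1}=0$. Since Lemma 4.5 controls every neuron, any sequence $X$ in $\mathbb R^m$ satisfies
$$\frac1n\sum_k|\Delta_k^lX_k|^2\le C\varepsilon_l^2|X|_*^2 . \tag{10}$$
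Below, $v$ and $v'$ range over a $\frac14$-net of the unit sphere. The resulting bounds extend to all unit vectors at the price of a constant factor.

**Step 1. The first level.** Lemma 3.3(a) and (10) give $|M(\Delta^l)v|_*\le C\varepsilon_lB_l$. Summing, we obtain
$$|M(D^l)v|_*\le C\Gamma\qquad\text{for all }l. \tag{11}$$
In particular $\max_k\|M_k(D^l)\|\le C\Gamma$. Letting $l\to\infty$ gives the second bound of the theorem.

**Step 2. The second level.** By bilinearity,
$$\mathbb M(D,D)=\sum_{l\ge0}\big(\mathbb M(\Delta^l,D^l)+\mathbb M(D^{l-1},\Delta^l)\big).$$
The sequence $\Delta_k^lM_k(D^l)v$ has cost $CB_l^2$. By (10), (11) and Lemma 3.3(a),
$$\|\mathbb M(\Delta^l,D^l)\|\le C\Gamma\varepsilon_lB_l.$$

For the other term, the same argument would lose a second factor $B_l$. We sum by parts instead:
$$\mathbb M(D^{l-1},\Delta^l)=M_n(D^{l-1})M_n(\Delta^l)-\sum_kM_k(D^{l-1})G_k\Delta_k^l-\sum_kG_kD_k^{l-1}G_k\Delta^l_k .$$
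The first term on the right has norm at most $C\Gamma\varepsilon_lB_l$, by Step 1. So does the second, by Lemma 3.3(c) with $z_k=\Delta_k^lv$ and $z_k'=M_k(D^{l-1})^\top v'$.

By (10) and Cauchy–Schwarz, the third term has norm at most $C\varepsilon_lY^2$, where $Y=(n\sum_k\|G_k\|^4)^{1/4}$. The standard bound $\mathbb E\|G_k\|^4\le Cn^{-2}$ gives $\mathbb EY\le C$. Also $Y$ is a $1$-Lipschitz function of the standardized entries. By Gaussian concentration, $Y\le C\Gamma$ outside an event of probability $e^{-3\Gamma^2}$.

Summing over $l$ gives $\|\mathbb M(D,D)\|\le C\Gamma^2$. ∎

## 5. Controlled difference equations

We return to equation (1).

### 5.1 The regime $q<2$

*Proof of Theorem 1.1(i).* Constants now depend on $q$ and $V$. Mollification preserves $\Sigma(q,V)$, and (2) passes to pointwise limits of Lipschitz activations in this class. So it suffices to treat $\sigma$ of class $C^1$. We first prove (2) with $\lambda=0$ on an event of probability at least $\frac12$.

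**Step 1. The event.** Append fewer than $N$ independent layers with $\theta_k=0$, so that the number of layers is a power of two. For a dyadic block $I$ of layers put
$$\tau_I=\frac{\#I}N,\qquad R_I^2=\frac1N\sum_{k\in I}\|\theta_k\|^2,\qquad\Gamma_I=\big\lceil R_I+C_1\tau_I^{-1/10}\big\rceil .$$
Require the conclusion of Theorem 4.1 for the matrices $(\tau_I^{-1/2}G_k)_{k\in I}$, for every $I$ and every integer $\Gamma\ge C_1\tau_I^{-1/10}$. For large $C_1$, this fails with probability at most
$$\sum_I2\exp(-C_1^2\tau_I^{-1/5})\le\tfrac12.$$
Taking singletons and $\phi^\mu\equiv1$ shows that $\max_k\|G_k\|\le C$ on this event.

**Step 2. Small blocks.** Call $I$ *small* if $\sqrt{\tau_I}\,\Gamma_I\le c_1$, where $c_1$ is a small constant. Every block $J\subset I$ then satisfies
$$\sqrt{\tau_J}\,\Gamma_J\le2c_1(\tau_J/\tau_I)^{2/5}. \tag{12}$$

Consider any solution of (1) on $J=\{s,\dots,t-1\}$, with $D_k=\operatorname{diag}\sigma'(x_k)$, and put $\nu=|\sigma(x_s)|$. If $\nu>0$, define
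$$y_k=\frac{x_{s+k}-x_s}{\nu\sqrt{\tau_J}},\qquad S(y)=\frac{\sigma(x_s+\nu\sqrt{\tau_J}\,y)}\nu,\qquad\phi(y)=\frac{\sigma'(x_s+\nu\sqrt{\tau_J}\,y)}V .$$
Together with the displacement $\sqrt{\tau_J}\,\theta_{s+k}$, these data satisfy the hypotheses of Theorem 4.1 for $\Gamma=\Gamma_J$, provided $2c_1V\le c_0$. If $\nu=0$, then $x_k$ and $D_k$ are constant on $J$, and we apply the theorem with constant $\phi^\mu$ and $S^\mu\equiv1$.

In both cases, $|\sigma(x_k)|\le2|\sigma(x_s)|$ for $s\le k\le t$, and
$$\Big\|\sum_{k\in J}G_kD_k\Big\|+\Big\|\sum_{j,k\in J,\ j<k}G_kD_kG_jD_j\Big\|^{1/2}\le C\sqrt{\tau_J}\,\Gamma_J .$$
By (12), Lemma 3.5 applies within $I$ once $c_1$ is small. Hence every ordered product of consecutive matrices $1+G_kD_k$ within $I$ has norm at most $2$. Also $\frac1N\sum_{k\in I}\|\theta_k\|\le\sqrt{\tau_I}R_I\le c_1$. By Lemma 2.1, the Jacobian of (1) across any run of layers within $I$, at any starting point, has norm at most $4$.

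**Step 3. Composition.** Split blocks until they are small or are singletons. A block that is not small has $\tau_I\ge c$ or $\tau_IR_I^2\ge c$. Summing over the dyadic lengths $\tau$, the number of such blocks is at most
$$C+C\sum_\tau\min(\tau^{-1},R^2\tau)\le C(1+R).$$
So the final partition has at most $C(1+R)$ blocks.

On a singleton, both the Jacobian and the growth factor of $|\sigma(x)|$ are at most
$$1+V\|G_k\|+V\|\theta_k\|/N\le Ce^{V\|\theta_k\|/N}.$$
It follows that the map from any layer to any later layer is $e^{C(1+R)}$-Lipschitz, and that $|\sigma(x_k)|\le e^{C(1+R)}|\sigma(\xi)|$.

Let $\tilde\Phi_{j,k}$ be the map from layer $j$ to layer $k$ with displacement $\tilde\theta$. Then
$$x_k-\tilde x_k=\tilde\Phi_{0,k}(\xi)-\tilde\Phi_{0,k}(\tilde\xi)+\sum_{j<k}\Big(\tilde\Phi_{j+1,k}(x_{j+1})-\tilde\Phi_{j+1,k}\big(\tilde\Phi_{j,j+1}(x_j)\big)\Big).$$
Since $x_{j+1}-\tilde\Phi_{j,j+1}(x_j)=(\theta_j-\tilde\theta_j)\sigma(x_j)/N$, we obtain (2) with $\lambda=0$.

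**Step 4. The tail.** Let $E$ be the set of $(G_k)_{k<N}$ for which (2) holds with $\lambda=0$ for all admissible data. It is closed and has probability at least $\frac12$.

Borell's inequality [3] states that a standard Gaussian vector lies within Euclidean distance $u$ of such a set with probability at least $1-e^{-u^2/2}$. Apply it to $\sqrt{mN}\,G$ with $u=\lambda\sqrt m$. With probability at least $1-e^{-m\lambda^2/2}$, we can write $G=G'+\vartheta/N$ with $G'\in E$ and $\|\vartheta\|_2\le\lambda$. Now use the bound for $G'$ with the displacements $\theta+\vartheta$ and $\tilde\theta+\vartheta$. ∎

### 5.2 The case $q=2$

*Proof of Theorem 1.1(ii).* Let $\chi\colon\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[-10,10]$. Set
$$\sigma(x)=1+\frac{\chi(x)}4\sum_{j\ge0}2^{-3j/2}\sin(2^jx),\qquad\phi(x)=\frac14\sum_{j\ge0}2^{-j/2}\cos(2^jx).$$
Then $\frac12\le\sigma\le\frac32$. The functions $\sigma'$ and $\phi$ are $\frac12$-Hölder and agree on $[-10,10]$.

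Fix $m$; constants may now depend on it. Let $x$ solve (1) with $\xi=0$ and $\theta=0$. By Kolmogorov's inequality, $\max_k|x^1_k|\le9$ with probability at least $35/36$. We shall shift the first neuron by a small sequence $d$, chosen to make
$$\mathcal M(d)=\sum_kG_k^{11}\phi(x_k^1+d_k)$$
large.

**Step 1. Roughness of $\phi$.** We have
$$\phi(x+a)-\phi(x)=-\frac12\sum_j2^{-j/2}\sin(2^{j-1}a)\sin\big(2^j(x+a/2)\big).$$
Let $2^{j_0}$ be comparable to $\sqrt N$, and let $0<a\le N^{-2/3}$. On any interval of length $2\pi2^{-j_0}$, the terms with $j\ge j_0$ are orthogonal. The term with $2^ja\in[1,2)$ has mean square at least $ca$. The terms with $j<j_0$ add up to $O(N^{1/4}a)=o(\sqrt a)$.

Given $G_0,\dots,G_{k-2}$, the variable $x^1_k$ has density at least $c\sqrt N$ on such an interval. So for large $N$, $k\ge1$ and every deterministic $b$,
$$\mathbb E\big[(\phi(x_k^1+b+a)-\phi(x_k^1+b))^2\,\big|\,G_0,\dots,G_{k-2}\big]\ge ca. \tag{13}$$

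**Step 2. The shift.** Let $\Lambda$ be a large constant, and put
$$L=\Big\lfloor\frac{\log N}{6\log\Lambda}\Big\rfloor,\qquad a_j=N^{-2/3}\Lambda^{-j},\qquad\tau_j=\frac2N\lceil4NLa_j\rceil,\qquad j=1,\dots,L.$$
Start from $d=0$. At stage $j$, take $\lfloor1/\tau_j\rfloor$ consecutive intervals of $N\tau_j$ layers. On each, consider the tent function of height $a_j$ that vanishes at both ends. Add it to $d$ if doing so increases $\mathcal M$.

Fix a deterministic outcome of the earlier stages. The change $A$ in $\mathcal M$ caused by one tent is then a sum of martingale differences. Given the layers before its interval, $A$ has mean zero. Its variance is at least $c\tau_ja_j$ by (13), and its fourth moment is at most $C(\tau_ja_j)^2$.

By Hölder's inequality, $\mathbb EA_+=\frac12\mathbb E|A|\ge c\sqrt{\tau_ja_j}$ conditionally. By the Paley–Zygmund inequality, $A\ge c\sqrt{\tau_ja_j}$ with conditional probability at least $c$. Azuma's inequality now shows that stage $j$ gains at least
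$$c\sqrt{a_j/\tau_j}\ge c/\sqrt L,$$
outside an event of probability $e^{-c/\tau_j}$. These constants do not depend on $\Lambda$.

The earlier stages have at most $\exp(C/(\Lambda\tau_j))$ possible outcomes. For large $\Lambda$ we may therefore take a union bound over them and over $j$. With probability tending to one, the final sequence satisfies
$$\mathcal M(d)\ge\mathcal M(0)+c\sqrt L,\qquad\max_k|d_k|\le N^{-2/3},\qquad N\max_k|d_{k+1}-d_k|\le\tfrac14 .$$

**Step 3. The weights.** Put $x'_k=x_k+d_ke_1$, where $e_1$ is the first basis vector. Let $\theta_k$ be the matrix of least norm with
$$\theta_k\sigma(x_k')=N(d_{k+1}-d_k)e_1-NG_k\big(\sigma(x'_k)-\sigma(x_k)\big).$$
Then $x'$ solves (1) with this displacement. Since $|\sigma(x'_k)|\ge\frac12$, with probability tending to one we have
$$\max_k\|\theta_k\|\le\tfrac12+CN^{1/3}\max_k\|G_k\|\le1.$$

Let $P$ be the Jacobian of $\xi\mapsto x_N$ along $x'$. Matrices with $\|A\|\le\frac12$ satisfy $\log|\det(1+A)|\ge\operatorname{tr}A-C\|A\|^2$. Hence, when $\max_k|x_k^1|\le9$ and $\max_k\|G_k\|$ is small,
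$$\log|\det P|\ge\mathcal M(d)+\sum_{\mu\ge2}\sum_kG_k^{\mu\mu}\sigma'(x_k^\mu)-C\sum_k\|G_k\|^2-C .$$
The two sums on the right and $\mathcal M(0)$ are bounded in probability as $N\to\infty$. Since $\|P\|\ge|\det P|^{1/m}$, we conclude that $\|P\|\ge\exp(c_m\sqrt{\log N})$ with probability at least $35/36-o(1)$. ∎
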